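# The Ordered Weighted ℓ₁ Norm: Semidefinite Atomic Formulations for Vectors and Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Figueiredo expressed the ordered weighted $\ell_1$ (OWL) norm on $\mathbb R^n$ as a minimum over the non-negative coefficients of $3^n-1$ atoms. Sorting networks reduce the number of non-negative variables to $O(n\log n)$. We replace these variables by one positive semidefinite matrix of order $n+4d\lceil\sqrt n\rceil$, where $d$ is the number of distinct non-zero weights. The formulation is exact and explicit. For $d=o(\sqrt n)$, its order is asymptotically optimal, including the leading constant, whereas linear formulations may need $(1-o(1))\,n\log_2d$ variables. For arbitrary weights, order $(1+o(1))n$ suffices for relative error $(\log n)^3/n$, an accuracy at which linear formulations may need order $\Omega(n\log n)$. Finally, every OWL norm of the singular values of an $n\times n$ matrix has an exact formulation of order $O(n^{7/4})$, which improves the known quadratic bound.

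## I. Introduction

The *ordered weighted $\ell_1$* (OWL) norm [4], [19] is a regularizer that includes the $\ell_1$ norm, the $\ell_\infty$ norm, and the OSCAR penalty [5] as special cases. The main theorem of Zeng and Figueiredo [20] identifies its unit ball as the convex hull of $3^n-1$ explicit atoms. The norm is therefore the value of a linear program with one non-negative variable per atom. This paper asks how small such a description can be.

Two smaller linear descriptions are known. If there are $d$ distinct non-zero weights, the variational formula for the sum of the largest entries of a vector [15] gives $O(nd)$ variables. Goemans [9] used the sorting networks of [1] to describe the permutahedron with $O(n\log n)$ variables, and proved a matching lower bound. Kaibel and Pashkovich [13] extended his construction to signed permutations, which covers every OWL ball.

Semidefinite formulations are measured by the order of their matrix variable, and for some polytopes they are asymptotically smaller than linear ones [8]. For general OWL balls and permutahedra, however, we know of no earlier bound below $O(\min\{nd,\,n\log n\})$. Bhardwaj [3] recently proved that the $n\log n$ bound for the standard permutahedron cannot be improved when its vertices are lifted to matrices of bounded rank.

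For weighted sums of the eigenvalues or singular values of an $n\times n$ matrix, the standard constructions have order $\Theta(nd)$, which is quadratic for distinct weights [2, Sec. 4.2], [6], [16].

This paper makes three contributions.

- An exact formulation of the OWL norm of order $n+4d\lceil\sqrt n\rceil$ (Theorem 1). In particular:
  - the smallest possible order is $(1+o(1))n$ whenever $d=o(\sqrt n)$;
  - the gain over *every* linear formulation can be a factor $\Theta(\log n)$, the largest possible for an OWL ball.
- For arbitrary weights, a formulation with relative error $\varepsilon$ and order $n+O(\sqrt{n/\varepsilon}\,\log n)$, together with a lower bound for linear formulations of the same accuracy (Theorem 2).
- For arbitrary weights, an exact formulation of order $O(nd^{3/4})$ for the OWL norm of the singular values of an $n\times n$ matrix (Theorem 3). The same bound follows for Schur–Horn orbitopes.

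Section II presents the exact formulation, its optimality, and its consequences for the dual ball. Section III gives the results for arbitrary weights, and Section IV concludes. The theorems are proved in the appendices.

### Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For a vector $x$, $|x|$ is the vector of magnitudes and $x_{[i]}$ is the $i$-th largest entry. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard basis vectors are $e_i$, and $\otimes$ is the Kronecker product. The space of real symmetric $N\times N$ matrices is $\mathbb S^N$. Recall that $G\in\mathbb S^N$ is positive semidefinite, written $G\succeq0$, if and only if it is the Gram matrix of $N$ vectors.

## II. The OWL Norm, Its Semidefinite Formulation, and Its Dual

### A. The OWL Norm and Its Atoms

Throughout, $w_1\ge\dots\ge w_n\ge0$, with $w_1>0$ and $w_{n+1}=0$. The OWL norm is
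$$
\Omega_w(x)=\sum_{i=1}^n w_i\,|x|_{[i]}.
$$
Let $\mathcal A$ consist, for each $k\in[n]$, of the vectors with exactly $k$ non-zero entries, all of magnitude $\tau_k=(w_1+\dots+w_k)^{-1}$. Theorem 1 of [20] states that $\Omega_w$ is the atomic norm [7] induced by $\mathcal A$:
$$
\Omega_w(x)=\min\Big\{\sum_{a\in\mathcal A}g_a:\ x=\sum_{a\in\mathcal A}g_a\,a,\ \ g_a\ge0\Big\}.\tag{1}
$$

Let $k_1<\dots<k_d$ be the indices $k$ with $w_k>w_{k+1}$, and put $c_l=w_{k_l}-w_{k_l+1}>0$. Thus $d$ is the number of distinct non-zero weights. With $S_k(z)=z_{[1]}+\dots+z_{[k]}$, summation by parts gives
$$
\Omega_w(x)=\sum_{l=1}^d c_l\,S_{k_l}(|x|).\tag{2}
$$
We also use the elementary inequality [15]
$$
S_k(z)\le kt+\sum_{i=1}^n(z_i-t)_+\qquad(t\in\mathbb R),\tag{3}
$$
which is an equality at $t=z_{[k]}$.

### B. Linear and Semidefinite Atomic Formulations

Let $\Omega$ be a norm on a finite-dimensional space $\mathbb E$. A *semidefinite formulation of order $N$* consists of a linear subspace $\mathcal L\subseteq\mathbb E\times\mathbb S^N$ and a linear functional $\gamma$ on $\mathbb S^N$ such that
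$$
\Omega(x)=\min\{\gamma(G):\ (x,G)\in\mathcal L,\ G\succeq0\}\qquad\text{for all }x\in\mathbb E.\tag{4}
$$
The formulation is *linear* if $\mathcal L$ forces $G$ to be diagonal. For example, (1) is a linear formulation of order $3^n-1$.

If $(x,0)\in\mathcal L$, then $\Omega(x)\le0$, so $x=0$. Hence, on $\mathcal L$, the point $x$ is a linear function of $G$. Under this function, the feasible matrices with $\gamma(G)=1$ have a convex image that lies in the unit ball and contains the unit sphere. The image is therefore the unit ball.

So a formulation of order $N$ exhibits the ball as a linear image of an affine slice of the semidefinite cone of order $N$, or of $\mathbb R_+^N$ in the linear case. This is the usual notion of a *lift* [10]. The lower bounds below hold for all lifts.

### C. Semidefinite Formulation of the OWL Norm

Let $p=\lceil\sqrt n\rceil$, and assign the indices $i\in[n]$ to distinct cells $(\alpha(i),\beta(i))$ of the grid $[p]\times[p]$. We describe $G$ as the Gram matrix of the $n+4dp$ vectors
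$$
\xi_i,\qquad\theta_{\alpha,l,s},\qquad\eta_{\beta,l,s}
\qquad\big(i\in[n],\ \ \alpha,\beta\in[p],\ \ l\in[d],\ \ s=\pm1\big).
$$
With the abbreviations
$$
t_l=\|\theta_{1,l,1}\|^2,\qquad\delta_{i,l,s}=\xi_i-\theta_{\alpha(i),l,s},
$$
impose, for all $l$ and $s$,
$$
\langle\delta_{i,l,s},\delta_{j,l,s}\rangle=0\qquad\text{if }i\ne j\text{ and }\beta(i)=\beta(j),\tag{5}
$$
$$
2\langle\eta_{\beta(i),l,s},\delta_{i,l,s}\rangle-\|\delta_{i,l,s}\|^2=s\,x_i-t_l\qquad\text{for all }i.\tag{6}
$$
The cost is
$$
\gamma(G)=\sum_{l=1}^d c_l\Big(k_lt_l+\sum_{\beta,s}\|\eta_{\beta,l,s}\|^2\Big).\tag{7}
$$
Each inner product here is a fixed linear combination of entries of $G$. Thus (5)–(6) define a linear subspace of pairs $(x,G)$, and (7) is linear in $G$.

The following theorem, proved in Appendix A, is the main result.

**Theorem 1.** *For every $x\in\mathbb R^n$, the minimum of (7) over all $G\succeq0$ satisfying (5)–(6) equals $\Omega_w(x)$. Consequently, an OWL norm with $d$ distinct non-zero weights has a semidefinite formulation of order*
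$$
n+4d\lceil\sqrt n\rceil .
$$

A linear program based on (2)–(3) spends separate variables on each pair $(i,l)$. In Theorem 1, one vector $\eta_{\beta,l,s}$ accounts for a whole column of the grid, and one vector $\xi_i$ serves all $d$ thresholds and both signs.

Two ingredients are classical. The first is the embedding of the real line, with distance $\sqrt{|a-b|}$, into Hilbert space [18]. The second is the storage of many squares in one squared length. That device also gives a lift of order $O(\sqrt n)$ for the Euclidean ball, whose semidefinite complexity is studied in [14].

### D. Optimality

Gouveia, Robinson, and Thomas [11, Prop. 3.2] proved that every semidefinite lift of an $n$-dimensional polytope has order at least $n+1$. For linear lifts, we use the counting argument of Goemans [9].

**Lemma 1.** *A unit ball with a linear lift of order $N$ is a polytope with at most $2^N$ facets.*

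*Proof:* The ball is a bounded linear image of a polyhedron, hence a polytope. A non-empty face of an affine slice of $\mathbb R_+^N$ is determined by the coordinates that vanish on it, so there are at most $2^N$ such faces. Distinct facets of the ball have distinct faces as preimages. ∎

**Corollary 1.** *If $d=o(\sqrt n)$, the smallest order of a semidefinite formulation of $\Omega_w$ is $(1+o(1))n$. On the other hand, if $w$ takes $d$ positive values, each $n/d$ times, then every linear formulation has order at least*
$$
n\log_2d-d\log_2(n+1).
$$

*Proof:* The first claim follows from Theorem 1 and the lower bound $n+1$.

For the second, let $v$ be a rearrangement of $w$. Then $\Omega_w(x)=\langle v,x\rangle$ on a non-empty open cone, so distinct rearrangements give distinct facets. Their number is $n!/((n/d)!)^d$. This is the largest of at most $(n+1)^d$ multinomial coefficients whose sum is $d^n$, so it is at least $d^n/(n+1)^d$. Now apply Lemma 1. ∎

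For example, take $n=d^2$, with $d$ groups of $d$ equal weights. Theorem 1 gives order $5n$, while every linear formulation has order at least $(\frac12-o(1))\,n\log_2n$. The ratio between the two optimal orders is $O(\log n)$ for every OWL ball, by [13] and [11].

### E. Dual Ball

The unit ball of the dual norm is the convex hull of the signed permutations of $w$. Its face $\sum_iy_i=\sum_iw_i$ is the permutahedron $\Pi(w)$, the convex hull of the permutations of $w$.

A convex body with the origin in its interior and its polar have the same smallest lift order [10]. Taking an affine section does not increase that order. Hence the dual ball and $\Pi(w)$ also have lifts of order at most $n+4d\lceil\sqrt n\rceil$. For non-constant $w$, the polytope $\Pi(w)$ has dimension $n-1$, so its smallest lift order is again $(1+o(1))n$ when $d=o(\sqrt n)$.

## III. Formulations for Arbitrary Weights

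### A. Approximate Formulations

Call a norm $\Omega$ an *$\varepsilon$-approximation* of $\Omega_w$ if $\Omega_w\le\Omega\le(1+\varepsilon)\Omega_w$. The next theorem, proved in Appendix B, places no restriction on the number of distinct weights.

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le1$.*

*(i) Every OWL norm on $\mathbb R^n$ has an $\varepsilon$-approximation, itself an OWL norm, with a semidefinite formulation of order at most*
$$
n+4\lceil\sqrt n\rceil\Big(1+2\lceil\varepsilon^{-1/2}\rceil\lceil\log_2n\rceil\Big).
$$

*(ii) For the OSCAR weights $w_i=n-i+1$ and $\varepsilon\ge n^{-2}$, every linear formulation of every $\varepsilon$-approximation of $\Omega_w$ has order at least*
$$
\frac n2\log_2\frac1\varepsilon-5n.
$$

At $\varepsilon=(\log n)^3/n$, the first bound is $(1+o(1))n$ and the second is $(\frac12-o(1))\,n\log_2n$.

### B. The Matrix OWL Norm

Let $X\in\mathbb R^{n\times n'}$, with $n\le n'$, have singular values $\sigma(X)\in\mathbb R^n$. By von Neumann's theory of unitarily invariant norms [12], $X\mapsto\Omega_w(\sigma(X))$ is a norm, and its dual is obtained by applying the dual vector norm to the singular values. By [20] and the singular value decomposition, its atoms are the partial isometries of rank $k$, scaled by $\tau_k$. On diagonal matrices it reduces to the OWL norm.

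Here we arrange the thresholds, rather than the coordinates, in a grid. The construction and its proof are in Appendix C.

**Theorem 3.** *Let $m=n+n'$. For every $w$, the norm $X\mapsto\Omega_w(\sigma(X))$ has an exact semidefinite formulation of order at most $18\,m\,d^{3/4}$. As $d\to\infty$, the order of this formulation is $(3+o(1))\,m\,d^{3/4}$. For square matrices, it is $O(n^{7/4})$ for all weights.*

Theorem 3 also applies to the *Schur–Horn orbitope* [17], the set of $Z\in\mathbb S^n$ whose eigenvalue vector lies in $\Pi(w)$. Indeed, every symmetric $Z$ in the dual matrix ball satisfies
$$
\operatorname{tr}Z\le\sum_i\sigma_i(Z)\le\sum_iw_i .
$$
Equality throughout means that $Z\succeq0$ and that its eigenvalue vector lies in $\Pi(w)$. The orbitope is therefore an affine section of the dual ball, so it has a lift of order $O(nd^{3/4})$. Translation by a multiple of the identity extends this to arbitrary spectra. The earlier representations have order $\Theta(nd)$ [6] and $\Theta(n^2)$ [16].

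## IV. Conclusions

We have replaced the $3^n-1$ coefficients in the atomic formulation of the OWL norm by one positive semidefinite matrix.

- With $o(\sqrt n)$ distinct weights, the optimal order is $(1+o(1))n$.
- With arbitrary weights, the same order suffices for relative error $(\log n)^3/n$.
- In both settings, linear formulations can be larger by a logarithmic factor.
- For square matrices, order $O(n^{7/4})$ suffices for an exact formulation with any weights.

We do not improve the $O(n\log n)$ bound for *exact vector* formulations when $d$ is of order $\sqrt n\log n$ or larger, as it is for OSCAR. We also do not know whether the exponent $7/4$ is optimal. All the results concern matrix order, and no claim is made about the running time of solvers.

## Appendix A: Proof of Theorem 1

We first record a finite form of the embedding mentioned in Section II-C.

**Lemma 2.** *For every finite set $T\subset\mathbb R$ containing $0$, there is a map $\phi$ from $T$ to a Euclidean space such that $\phi(0)=0$ and*
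$$
\|\phi(a)-\phi(b)\|^2=|a-b|\qquad(a,b\in T).
$$

*Proof:* List $T$ as $a_0<\dots<a_h$. For $j\in[h]$, let the $j$-th coordinate of $\phi(a)$ be $\sqrt{a_j-a_{j-1}}$ if $a\ge a_j$, and $0$ otherwise. The squared distances telescope to $|a-b|$. Finally, translate so that $\phi(0)=0$. ∎

*Lower bound on the cost.* Let $G\succeq0$ satisfy (5)–(6), and choose vectors with Gram matrix $G$. For fixed $\beta,l,s$, put
$$
I_{\beta,l,s}=\{i:\ \beta(i)=\beta,\ \ s\,x_i>t_l\}.
$$
By (5), the vectors $\delta_{i,l,s}$ with $i\in I_{\beta,l,s}$ are pairwise orthogonal. Expanding the square and using (6) gives
$$
0\le\Big\|\eta_{\beta,l,s}-\sum_{i\in I_{\beta,l,s}}\delta_{i,l,s}\Big\|^2
=\|\eta_{\beta,l,s}\|^2-\sum_{i:\,\beta(i)=\beta}(s\,x_i-t_l)_+ .\tag{8}
$$
Since $t_l\ge0$, we have $(x_i-t_l)_++(-x_i-t_l)_+=(|x_i|-t_l)_+$. Summing (8) over $\beta$ and $s$, and then applying (3) and (2), yields
$$
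\gamma(G)\ \ge\ \sum_{l=1}^dc_l\Big(k_lt_l+\sum_{i=1}^n(|x_i|-t_l)_+\Big)\ \ge\ \Omega_w(x).\tag{9}
$$

*Attainment.* Given $x$, put $u_l=|x|_{[k_l]}$. Apply Lemma 2 to the set formed by $0$, the entries $x_i$, and the numbers $\pm u_l$. With $e_\alpha\in\mathbb R^p$, define
$$
\xi_i=e_{\alpha(i)}\otimes\phi(x_i),\qquad\theta_{\alpha,l,s}=e_\alpha\otimes\phi(s\,u_l).
$$
Then $t_l=\|\phi(u_l)\|^2=u_l$, and
$$
\delta_{i,l,s}=e_{\alpha(i)}\otimes\big(\phi(x_i)-\phi(s\,u_l)\big),\qquad\|\delta_{i,l,s}\|^2=|s\,x_i-t_l|.
$$
Distinct indices with the same $\beta$ have different $\alpha$, so (5) holds. Now set
$$
\eta_{\beta,l,s}=\sum_{i\in I_{\beta,l,s}}\delta_{i,l,s}.
$$
By (5), the left-hand side of (6) equals
$$
2(s\,x_i-t_l)_+-|s\,x_i-t_l|=s\,x_i-t_l,
$$
so the Gram matrix of these vectors is feasible.

The square in (8) vanishes, so the first inequality in (9) is an equality. The second is an equality because $t_l=|x|_{[k_l]}$. Hence $\gamma(G)=\Omega_w(x)$. ∎

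## Appendix B: Proof of Theorem 2

*Part (i).* We average the weights over a small number of intervals. Let $K=\lceil\varepsilon^{-1/2}\rceil$. The index $1$ forms an interval by itself. For each $a=2^j<n$, with $j\ge0$, label the indices $i\in\{a+1,\dots,\min(2a,n)\}$ by
$$
\Big(\big\lceil K(i-a)/a\big\rceil,\ \big\lceil Kw_i/w_a\big\rceil\Big),
$$
where the second component is taken to be $0$ if $w_a=0$.

The first component is non-decreasing, with values in $[K]$. The second is non-increasing, with values in $\{0,\dots,K\}$. The indices with equal labels thus form at most $2K$ intervals. Each such interval $J$ satisfies
$$
|J|-1\le a/K,\qquad\max_{i\in J}w_i-\min_{i\in J}w_i\le w_a/K.\tag{10}
$$
Altogether, $[n]$ is partitioned into at most $1+2K\lceil\log_2n\rceil$ intervals.

Let $\bar w$ be obtained by averaging $w$ on each interval. This vector is non-negative and non-increasing, and $\bar w_1=w_1$. Let $W(k)$ and $\bar W(k)$ be the sums of the first $k$ entries of $w$ and $\bar w$. They agree at the right endpoint of every interval, and in particular at each $a=2^j<n$.

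If $k\in J$ is not a right endpoint, then the monotonicity of $w$ and (10) give
$$
0\le W(k)-\bar W(k)\le(|J|-1)\frac{w_a}{K}\le\frac{a\,w_a}{K^2}\le\varepsilon W(a)\le\varepsilon\bar W(k).
$$
Thus $\bar W\le W\le(1+\varepsilon)\bar W$. Setting $|x|_{[n+1]}=0$, we have
$$
\Omega_w(x)=\sum_{k=1}^nW(k)\big(|x|_{[k]}-|x|_{[k+1]}\big),
$$
and likewise for $\bar w$. Hence $\Omega_{\bar w}\le\Omega_w\le(1+\varepsilon)\Omega_{\bar w}$. The weights $(1+\varepsilon)\bar w$ therefore define an $\varepsilon$-approximation, and Theorem 1 gives the stated order.

*Part (ii).* Suppose that an $\varepsilon$-approximation $\Omega$ has a linear formulation of order $N$. By Lemma 1,
$$
\Omega(x)=\max_{f\in\mathcal F}\langle f,x\rangle
$$
for a set $\mathcal F$ of at most $2^N$ vectors. Each $f\in\mathcal F$ satisfies
$$
\|f\|^2\le\Omega(f)\le(1+\varepsilon)\Omega_w(f)\le(1+\varepsilon)\|w\|\,\|f\|,
$$
so $\|f\|\le(1+\varepsilon)\|w\|$.

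Let $v$ be any of the $n!$ permutations of $w$. Some $f\in\mathcal F$ satisfies $\langle f,v\rangle=\Omega(v)\ge\Omega_w(v)=\|w\|^2$. For this $f$,
$$
\|v-f\|^2\le\big((1+\varepsilon)^2-1\big)\|w\|^2\le3\varepsilon n^3 .
$$

We now bound the number of permutations this close to a fixed $f$. They are integer points, so the unit cubes centered at them have disjoint interiors. These cubes lie in the ball around $f$ of radius
$$
\rho=\sqrt{3\varepsilon}\,n^{3/2}+\tfrac12\sqrt n\le\big(\sqrt3+\tfrac12\big)\sqrt\varepsilon\,n^{3/2},
$$
where we used $\varepsilon\ge n^{-2}$. The volume of that ball is at most $(2\pi e/n)^{n/2}\rho^n\le(10\,n\sqrt\varepsilon)^n$. Consequently,
$$
2^N(10\,n\sqrt\varepsilon)^n\ge n!\ge(n/e)^n .
$$
Taking logarithms and using $10e<2^5$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Put
$$
q=\lceil d^{1/2}\rceil,\qquad r=\lceil d^{1/4}\rceil,\qquad p=\lceil m/r\rceil,\qquad M=pr.
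$$
Let $Y\in\mathbb S^M$ be the matrix $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, padded with zero rows and columns. It depends linearly on $X$, and its eigenvalues are the numbers $\pm\sigma_i(X)$ together with zeros. Write
$$
Y=\sum_{\nu=1}^M\lambda_\nu v_\nu v_\nu^T,\qquad Q_l=\sum_{\nu\le k_l}v_\nu v_\nu^T,
$$
with $\lambda_1\ge\dots\ge\lambda_M$ and orthonormal $v_\nu$. By (2),
$$
\Omega_w(\sigma(X))=\sum_{l=1}^dc_l\operatorname{tr}(Q_lY).\tag{11}
$$

*The formulation.* Assign the indices $l\in[d]$ to distinct cells $(\alpha(l),\beta(l))$ of $[q]\times[q]$. Let $G$ be the Gram matrix of vectors
$$
\xi_{\alpha,a,b},\qquad\eta_{\beta,a,b},\qquad\theta_{l,j}
\qquad\big(\alpha,\beta\in[q],\ a\in[M],\ b\in[r],\ l\in[d],\ j\in[p]\big)
$$
in some space $\mathbb R^D$. Its order is $N=2qMr+dp$.

Arrange these vectors into matrices of size $M\times rD$ as follows.

- Row $a$ of $\Xi_\alpha$ is $(\xi_{\alpha,a,1}^T,\dots,\xi_{\alpha,a,r}^T)$.
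- Row $a$ of $H_\beta$ is $(\eta_{\beta,a,1}^T,\dots,\eta_{\beta,a,r}^T)$.
- $\Theta_l=I_r\otimes T_l$, where $T_l$ is the $p\times D$ matrix with rows $\theta_{l,j}^T$.

Each row of these matrices consists of $r$ blocks, and each block is either zero or one of the listed vectors. Hence, for any two of the matrices $A$ and $B$, the product $AB^T$ is a fixed linear function of $G$, independent of $D$.

With $\Delta_l=\Xi_{\alpha(l)}-\Theta_l$ and $t_l=\|\theta_{l,1}\|^2$, impose
$$
\Delta_l\Delta_{l'}^T=0\qquad\text{if }l\ne l'\text{ and }\beta(l)=\beta(l'),\tag{12}
$$
$$
c_l^{-1/2}\big(H_{\beta(l)}\Delta_l^T+\Delta_lH_{\beta(l)}^T\big)-\Delta_l\Delta_l^T=Y-t_lI_M\qquad\text{for all }l.\tag{13}
$$
These equations are linear in $(X,G)$. The cost is the linear functional
$$
\gamma(G)=\sum_{l=1}^dc_lk_lt_l+\sum_{\beta=1}^q\|H_\beta\|_F^2 .
$$

*Lower bound on the cost.* Let $G\succeq0$ be feasible. In the following expansion, the cross terms between different values of $l$ vanish by (12). Using $Q_l^2=Q_l=Q_l^T$, and then (13), we obtain
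$$
\begin{aligned}
\Big\|H_\beta-\sum_{l:\,\beta(l)=\beta}\sqrt{c_l}\,Q_l\Delta_l\Big\|_F^2
&=\|H_\beta\|_F^2-\sum_{l:\,\beta(l)=\beta}\Big(2\sqrt{c_l}\operatorname{tr}(Q_l\Delta_lH_\beta^T)-c_l\operatorname{tr}(Q_l\Delta_l\Delta_l^T)\Big)\\
&=\|H_\beta\|_F^2-\sum_{l:\,\beta(l)=\beta}c_l\big(\operatorname{tr}(Q_lY)-k_lt_l\big).
\end{aligned}
$$
Summing over $\beta$ and using (11) gives
$$
\gamma(G)-\Omega_w(\sigma(X))=\sum_{\beta=1}^q\Big\|H_\beta-\sum_{l:\,\beta(l)=\beta}\sqrt{c_l}\,Q_l\Delta_l\Big\|_F^2\ \ge\ 0.\tag{14}
$$

*Attainment.* Apply Lemma 2 to $\{0,\lambda_1,\dots,\lambda_M\}$, obtaining $\phi$ with values in $\mathbb R^h$. Let $D=pqh$. With $e_\alpha\in\mathbb R^q$, define the $M\times rD$ matrices
$$
\Xi_\alpha=\sum_{\nu=1}^M(v_\nu v_\nu^T)\otimes\big(e_\alpha\otimes\phi(\lambda_\nu)\big)^T,
\qquad
\Theta_l=I_M\otimes\big(e_{\alpha(l)}\otimes\phi(\lambda_{k_l})\big)^T .
$$
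Since $I_M=I_r\otimes I_p$, the matrix $\Theta_l$ has the required form $I_r\otimes T_l$. Moreover, $t_l=\lambda_{k_l}$, because $\lambda_{k_l}=\sigma_{k_l}(X)\ge0$. It follows that
$$
\Delta_l=\sum_{\nu=1}^M(v_\nu v_\nu^T)\otimes\Big(e_{\alpha(l)}\otimes\big(\phi(\lambda_\nu)-\phi(t_l)\big)\Big)^T .
$$
Thus $\Delta_l\Delta_{l'}^T=0$ whenever $\alpha(l)\ne\alpha(l')$, which implies (12). Also,
$$
\Delta_l\Delta_l^T=\sum_{\nu=1}^M|\lambda_\nu-t_l|\,v_\nu v_\nu^T .
$$

Now set $H_\beta=\sum_{l:\,\beta(l)=\beta}\sqrt{c_l}\,Q_l\Delta_l$. The matrices $\Xi_\alpha$ and $H_\beta$ need no special form, since their rows can always be cut into $r$ vectors of length $D$. By (12),
$$
c_l^{-1/2}H_{\beta(l)}\Delta_l^T=Q_l\Delta_l\Delta_l^T=\sum_{\nu=1}^M(\lambda_\nu-t_l)_+\,v_\nu v_\nu^T .
$$
The identity $2z_+-|z|=z$ now gives (13). Every square in (14) vanishes, so $\gamma(G)=\Omega_w(\sigma(X))$.

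*The order.* We have $q\le2d^{1/2}$ and $d^{1/4}\le r\le2d^{1/4}$. Since $r\le d\le m$, we also have $M<m+r\le2m$. Therefore
$$
N=M\Big(2qr+\frac dr\Big)\le2m\big(8d^{3/4}+d^{3/4}\big)=18\,m\,d^{3/4}.
$$
As $d\to\infty$, the ratios $q/d^{1/2}$, $r/d^{1/4}$, and $M/m$ tend to $1$, so $N=(3+o(1))\,m\,d^{3/4}$. ∎
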